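# The cost of discrete sampling in misspecified stochastic differential equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how frequently an ergodic diffusion must be observed if a misspecified model is to be fitted at the parametric rate. Let the true diffusion and drift coefficients have Hölder smoothness $\alpha$ and $\beta$, and take $n$ observations with step $h$. An online gradient descent estimates the quasi-optimal parameter with uniform mean squared error $O((nh)^{-1}+h^{1+\alpha+\beta})$. In dimension $d\ge5$, every estimator has worst-case error at least of order $(nh)^{-1}+(hn^{-4/(d-4)})^{1+\alpha+\beta+\delta}$, for each $\delta>0$. Hence $1+\alpha+\beta$ is the best exponent valid in all dimensions, and $nh^q\to0$ guarantees the rate $\sqrt{nh}$ in all dimensions if and only if $q\le2+\alpha+\beta$. This holds for drift models when $\beta-2\le\alpha\le\beta+1$, and for diffusion models when $\beta\le\alpha\le\beta+1$.

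## 1. Introduction

### 1.1. Problem

We observe $X_0,X_h,\dots,X_{nh}$, where $h\in(0,1]$, $nh\ge1$, and $X$ is an ergodic solution of the stochastic differential equation (SDE)
$$\mathrm dX_t=b(X_t)\,\mathrm dt+a(X_t)\,\mathrm dW_t,\qquad X_0=x_0\in\mathbf R^d .$$
A parametric model is fitted to $b$ or to $A=aa^\top$, and it need not contain the truth. The target is the quasi-optimal parameter $\theta^\star$, which gives the best approximation in $L^2$ of the invariant law.

For Hölder coefficients, Nakakita (2022) obtains uniform risk bounds with discretization terms $h^{\beta/2}$ and $h^{\alpha/2}$, and relates the slow convergence to the lack of smoothness. This raises a question about the data themselves. How much information on $\theta^\star$ is destroyed by discrete sampling, and how does the loss depend on the smoothness?

### 1.2. Literature review

**1.2.1. Conditions on the sampling step.** Estimators for ergodic diffusions are usually analysed under $nh^2\to0$, under $nh^3\to0$ (Florens-Zmirou, 1989; Yoshida, 1992), or under $nh^q\to0$ for a given $q$ (Kessler, 1997). In correctly specified models these conditions reflect the estimator. Local asymptotic normality needs only $h\to0$ and $nh\to\infty$ (Gobet, 2002), and the exact maximum likelihood estimator is efficient whenever $h$ decays polynomially (Nguyen, 2026). The sharpness results of the latter study concern particular approximate likelihoods.

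**1.2.2. Misspecified models.** Uchida and Yoshida (2011) obtain the rate $\sqrt{nh}$ for smooth coefficients under $nh^2\to0$. Nakakita (2022) allows non-differentiable coefficients and online computation, at slower rates. We know of no earlier lower bound in this problem that depends on $h$ other than through $nh$.

**1.2.3. Lower bounds and multiscale diffusions.** Gobet et al. (2004) and Nickl (2024) prove lower bounds for recovering entire coefficients at a fixed step. Our target is a smooth finite-dimensional functional. We therefore borrow two devices from functional estimation: random local perturbations (Bickel and Ritov, 1988; Robins et al., 2009) and priors with matching moments (Lepski et al., 1999). That subsampled data see homogenized coefficients is known from Pavliotis and Stuart (2007).

### 1.3. Contributions

Write $s:=1+\alpha+\beta$, and let $\mathcal R_{n,h}$ be the minimax mean squared error for $\theta^\star$. We consider models that are linear in the parameter and smooth in the state. Theorems 4.1 and 4.2 give
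$$c\left(\frac1{nh}+\left(hn^{-4/(d-4)}\right)^{s+\delta}\right)\le\mathcal R_{n,h}\le C\left(\frac1{nh}+h^{s}\right).$$
The upper bound holds in every dimension and is attained online. The lower bound holds for $d\ge5$ and for all estimators. It applies to every diffusion model, and to every drift model that does not consist solely of infinitesimal rigid motions. In particular, it applies to the fit of an Ornstein–Uhlenbeck drift or of a constant volatility.

Under misspecification, a balance condition between $n$ and $h$ is therefore a property of the statistical experiment. The weakest condition of the form $nh^q\to0$ that works in all dimensions is
$$nh^{2+\alpha+\beta}\to0 .$$
The classical $nh^2\to0$ is its limit as $\alpha,\beta\downarrow0$. The condition is $nh^3\to0$ for Lipschitz $a$ and measurable $b$, and $nh^4\to0$ when both are Lipschitz. The drift result covers all exponents $\alpha\in(0,1]$, $\beta\in[0,1]$ considered by Nakakita (2022), as well as arbitrarily high smoothness.

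*Table 1. Estimation of the quasi-optimal parameter.*

| Study | Uniform bound on the squared error | Rate $\sqrt{nh}$ obtained if | Lower bound in $h$ |
|---|---|---|---|
| Uchida and Yoshida (2011) | none | $nh^2\to0$, smooth coefficients | no |
| Nakakita (2022), drift | $\log(nh^2)/\sqrt{nh^2}+h^{\beta/2}$ | not obtained | no |
| Nakakita (2022), diffusion | $\log(nh)/\sqrt{nh}+h^{\alpha/2}$ | not obtained | no |
| This study | $1/(nh)+h^{1+\alpha+\beta}$ | $nh^{2+\alpha+\beta}=O(1)$ | yes |

### 1.4. Outline

Section 2 bounds the bias of extrapolated increments. Section 3 constructs two families of diffusions that the sample cannot distinguish, which is the main new step. Section 4 derives the statistical results.

### 1.5. Notation

We write $|\cdot|$ for the Euclidean and Frobenius norms, $B(x,r)$ for a closed ball, and $\mathbf T=\mathbf R/\mathbf Z$. The generator, its Lebesgue adjoint, the semigroup, the invariant law and its density are $\mathcal L$, $\mathcal L^*$, $P_t$, $\Pi$ and $\pi$.

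For $\rho=k+\sigma$ with $k\in\mathbf N_0$ and $\sigma\in(0,1]$, $\|f\|_{\rho,x}$ is the $C^{k,\sigma}$ norm on $B(x,1)$. The supremum norm on that ball is $\|f\|_{0,x}$. Constants $c,C>0$ may depend on $d$, $x_0$, the class, the model and fixed auxiliary parameters. They never depend on $n$, $h$ or the member of the class.

## 2. Extrapolation bias under Hölder coefficients

### 2.1. The class and known estimates

Fix $\alpha>0$, $\beta\ge0$, $\gamma\in(0,1]$ and $\kappa\ge1$. Let $S$ be the class of Borel pairs $(A,b)$ such that, for all $x$,
$$\kappa^{-1}I\le A(x)\le\kappa I,\qquad\|A\|_{\alpha,x}\le\kappa,$$
$$|b(0)|\le\kappa,\qquad\|b-b(x)\|_{\beta,x}\le\kappa,\qquad\langle b(x),x\rangle\le\kappa-\kappa^{-1}|x|^{1+\gamma}.$$
The law of $X$ depends on $a$ only through $A$, so we take $a=A^{1/2}$. For $\alpha,\beta\le1$ this is the class of Nakakita (2022), up to the values of the constants.

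The SDE has a unique weak solution and a unique invariant law. The following estimates hold uniformly over $S$ (Nakakita, 2022, Theorems 3.1 and 3.6, Lemmas 3.2 and B.2, Corollary 3.5). The density bounds are due to Menozzi et al. (2021).

- **(P1)** For every $\nu>0$, $\sup_t\mathbf E_xe^{\nu|X_t|}\le C_\nu e^{\nu|x|}$ and $\int e^{\nu|x|}\,\mathrm d\Pi\le C_\nu$.
- **(P2)** $\|P_t(x,\cdot)-\Pi\|_{\rm TV}\le Ce^{C|x|-ct}$.
- **(P3)** For $t\le1$ there is a point $x_t$ with $|x_t|\le C(1+|x|)$ such that the transition density satisfies
$$p_t(x,y)\ge ct^{-d/2}e^{-C|y-x_t|^2/t},\qquad p_t(x,y)+\sqrt t\,|\nabla_xp_t(x,y)|\le Ct^{-d/2}e^{-c|y-x_t|^2/t}.$$
- **(P4)** For $t\le1$ and $q>0$, $\mathbf E_x\sup_{u\le t}|X_u-x|^q\le C_qt^{q/2}(1+|x|^q)$.

Write $g\in\mathcal G^\rho$ if $\|g\|_{\rho,x}\le Ce^{C|x|}$, and put $\mathcal G^\infty=\bigcap_\rho\mathcal G^\rho$. Statements of membership are understood with constants uniform over $S$ and $t\in(0,1]$. By (P1) and (P3),
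$$u\in\mathcal G^0\quad\Longrightarrow\quad P_tu\in\mathcal G^0,\quad\nabla P_tu\in t^{-1/2}\mathcal G^0.\tag{2.1}$$
Since $\pi(y)=\int p_1(x,y)\,\Pi(\mathrm dx)$, the same properties show that $\pi(y)\le C_\nu e^{-\nu|y|}$ for every $\nu$. They also show that $\pi$ is bounded away from zero on each ball, uniformly over $S$.

### 2.2. Regularity of the invariant density

Put $\|\mu\|_{[0]}=\|\mu\|_{L^2}$ and, for $\rho=k+\sigma$ as above,
$$\|\mu\|_{[\rho]}=\|\mu\|_{H^k}+\sup_{0<|z|\le1}|z|^{-\sigma}\|\mu(\cdot+z)-\mu\|_{H^k}.$$
For integer $\rho$ this is equivalent to the $H^\rho$ norm. Write $\mu\in\mathcal D^\rho$ if $\|\zeta(\cdot-x)\mu\|_{[\rho]}\le C_{\zeta,\nu}e^{-\nu|x|}$ for all $\zeta\in C_c^\infty$ and $\nu>0$. The product rule gives $\mathcal G^\rho\cdot\mathcal D^\rho\subset\mathcal D^\rho$.

Call $(A,b)$ *regular* if all derivatives of positive order exist and are bounded. No constant below depends on those bounds. For regular coefficients $\pi$ is smooth, and $\mathcal L^*\pi=0$ gives, for smooth $\phi$,
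$$\mathcal L^*(\phi\pi)=\operatorname{div}(\pi A\nabla\phi)-\pi\mathcal L\phi.\tag{2.2}$$
The next estimate is of a classical type (see Bogachev et al., 2015). We prove the uniform version that we need.

**Lemma 2.1.** *If $\alpha\le\beta+1$ and $(A,b)\in S$ is regular, then $\pi\in\mathcal D^\alpha$.*

*Proof.* We know that $\pi\in\mathcal D^0$. It suffices to deduce $\pi\in\mathcal D^\rho$ from $\pi\in\mathcal D^k$ when $\rho=k+\sigma\le\alpha$.

Let $\mu=\zeta\pi$, where $\zeta$ is a translate of a fixed cutoff and is supported in $B(x,r)$. Put $F=2\pi(A\nabla\zeta+b\zeta)$ and $F_0=-2\pi\mathcal L\zeta$. By (2.2), with summation over $i,j$,
$$(1-A_{ij}(x)\partial_i\partial_j)\mu=\partial_i\partial_j\big((A_{ij}-A_{ij}(x))\mu\big)+\mu-\operatorname{div}F-F_0 .$$
The inverse of the operator on the left gains two derivatives in $L^2$ and commutes with translations. Hence
$$\|\mu\|_{[\rho]}\le C\|(A-A(x))\mu\|_{[\rho]}+C\|(\mu,F,F_0)\|_{[(\rho-1)_+]}.$$
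By the product rule, the first term is at most $Cr^{\alpha\wedge1}\|\mu\|_{[\rho]}+C\|\mu\|_{H^k}$, with $C$ independent of $r\le1$. Fix $r$ so small that $Cr^{\alpha\wedge1}\le1/2$, and absorb this part on the left. The remaining terms are $O(e^{-\nu|x|})$ for every $\nu$, because $(\rho-1)_+\le\min(k,\beta)$. A partition of unity handles general cutoffs. ∎

### 2.3. The bias bound

**Proposition 2.2.** *Let $\beta-2\le\alpha\le\beta+1$, and let $m\ge\lceil(1+\alpha)/2\rceil+\lceil\beta/2\rceil$ be an integer. For $\phi\in\mathcal G^\infty$, $g\in\mathcal G^\beta$ and $t\le1$,*
$$\left|\int\phi\,(I-P_t)^mg\,\mathrm d\Pi\right|\le Ct^{s/2}.$$

The smoothness of $g$ supplies the factor $t^{\beta/2}$. The factor $t^{(1+\alpha)/2}$ comes from letting the remaining differences act on $\phi\pi$.

*Proof.* **(Step 1)** We may assume that $(A,b)$ is regular and that $g\in\mathcal G^\infty$.

Indeed, mollified coefficients are regular and lie in $S$ with a larger $\kappa$. The corresponding laws on path space converge weakly (Stroock and Varadhan, 1979, Section 11.3). By (P1) and (P2), $\mathbf E_0[\phi(X_u)g(X_{u+t})]\to\int\phi P_tg\,\mathrm d\Pi$ as $u\to\infty$, uniformly over the class. The bound therefore passes to the limit for smooth $g$. It extends to $g\in\mathcal G^\beta$ by mollification and dominated convergence, since $\Pi$ and $P_t$ have densities.

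In the regular case $P_t$ preserves smoothness and exponential growth, and all derivatives of $\pi$ decay faster than any exponential. This justifies the integrations by parts below. Put $Q_t=\int_0^tP_u\,\mathrm du$, so that $I-P_t=-\mathcal LQ_t=-Q_t\mathcal L$.

**(Step 2)** We claim that
$$(I-P_t)^{\lceil\beta/2\rceil}g\in t^{\beta/2}\mathcal G^0.\tag{2.3}$$
This is trivial for $\beta=0$. Otherwise write $\beta=2j+r$ with $j\in\mathbf N_0$ and $r\in(0,2]$. Since $\beta-2\le\alpha$, we have $f:=\mathcal L^jg\in\mathcal G^r$. Taylor's formula, (P1), (P4) and $|\mathbf E_xX_t-x|\le Ct(1+|x|)$ give $(I-P_t)f\in t^{r/2}\mathcal G^0$. Now use $(I-P_t)^{j+1}g=(-Q_t)^j(I-P_t)f$.

**(Step 3)** For $-1<\rho<0$, define $\mathcal D^\rho=\operatorname{div}\mathcal D^{\rho+1}+\mathcal D^0$. Since $\alpha-1\le\beta$, the operator $\mathcal L^*$ maps $\mathcal D^\rho$ into $\mathcal D^{\rho-2}$ for $1<\rho\le\alpha$.

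We claim that, for $-1<\rho\le\alpha-1$, $\mu\in\mathcal D^\rho$, smooth $u\in\mathcal G^0$ and integers $j\ge\lceil\rho/2\rceil$,
$$\left|\int\mu\,(I-P_t)^jQ_tu\,\mathrm dx\right|\le Ct^{1+\rho/2}.\tag{2.4}$$
Let $F_t$ denote the mollification of $F$ at scale $\sqrt t$. For $F\in\mathcal D^r$ with $0<r\le1$,
$$F-F_t\in t^{r/2}\mathcal D^0,\qquad\nabla F_t\in t^{(r-1)/2}\mathcal D^0,\qquad F_t\in t^{-1/2}\mathcal D^{r+1}.$$

- For $\rho=0$, (2.4) is immediate.
- For $\rho<0$, it suffices to treat $\mu=\operatorname{div}F$ with $F\in\mathcal D^{\rho+1}$. By (2.1),
$$\int\mu P_tu=\int(\operatorname{div}F_t)P_tu-\int\langle F-F_t,\nabla P_tu\rangle=O(t^{\rho/2}).$$
Integrate in time, and note that $I-P_t$ preserves $\mathcal G^0$.
- For $0<\rho\le1$, the part $\mu-\mu_t$ contributes $O(t^{1+\rho/2})$. The part $\mu_t$ contributes
$$-\int(\mathcal L^*\mu_t)(I-P_t)^{j-1}Q_t(Q_tu).$$
Here $\mathcal L^*\mu_t\in t^{-1/2}\mathcal D^{\rho-1}$ and $Q_tu\in t\mathcal G^0$, so the previous cases apply.
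- For $\rho>1$, the last identity with $\mu$ in place of $\mu_t$ reduces $(\rho,j)$ to $(\rho-2,j-1)$.

**(Step 4)** By (2.2) and Lemma 2.1, $\mathcal L^*(\phi\pi)\in\mathcal D^{\alpha-1}$. Thus (2.4) gives, for $j+1\ge\lceil(1+\alpha)/2\rceil$,
$$\int\phi\,(I-P_t)^{j+1}u\,\mathrm d\Pi=-\int\mathcal L^*(\phi\pi)\,(I-P_t)^jQ_tu\,\mathrm dx=O(t^{(1+\alpha)/2}).$$
Apply this to the function in (2.3). ∎

## 3. Indistinguishable families of diffusion processes

In this section $d\ge5$ and $\alpha\le\beta+1$. Write $x=(v,y)\in\mathbf R^{d-2}\times\mathbf R^2$. The symbols $\partial_1,\partial_2$ denote derivatives in $y_1,y_2$, and $e$ is the unit vector in the direction of $y_2$.

### 3.1. Motivation

Suppose that the noises of $Y_1$ and $Y_2$ have correlation $\epsilon^\alpha w(Y_1/\epsilon)$, where $w$ is periodic and $\epsilon\ll\sqrt h$. Replace $Y_2$ by $Y_2+\epsilon^{2+\beta}\chi_0(Y_1/\epsilon)$. The new drift is $\beta$-Hölder, and the average squared volatility acquires the term $2\epsilon^s\int w\chi_0'$. Yet each observation moves by only $O(\epsilon^{2+\beta})$.

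We hide these displacements in two steps. First, the other $d-2$ coordinates select a random phase for the oscillation, so that every observation meets a fresh phase. Second, the phase is still correlated with the adjacent increments, but to any finite order this happens only through finitely many functions. We take $\chi_0$ orthogonal to all of them. We can keep $\int w\chi_0'\ne0$ because $w'$ is rougher than each of these functions.

### 3.2. Choice of the profiles

Fix an integer $j_0\ge\alpha+\beta+3$ and a real function $w\in C^{j_0}(\mathbf T)\setminus C^{j_0+1}(\mathbf T)$ with mean zero. Let $G_0$ be its primitive with mean zero. For $z\in\mathbf C^3$, consider the Bloch operator (cf. Bensoussan et al., 1978)
$$\mathcal A_z=\tfrac12(\partial_u+\mathrm iz_1)^2-\tfrac12z_2^2+\mathrm iz_3w(u)(\partial_u+\mathrm iz_1)$$
on $L^2(\mathbf T)$, with domain $H^2(\mathbf T)$.

The operator $\mathcal A_0$ is self-adjoint. It has the simple eigenvalue $0$, and the rest of its spectrum lies in $(-\infty,-2\pi^2]$. The difference $\mathcal A_z-\mathcal A_0$ is polynomial in $z$ and is $O(|z|)$ from $H^1$ to $L^2$. Analytic perturbation theory (Kato, 1980, Chapters VII and IX) therefore gives, for $z$ near $0$ and $t\ge1$,
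$$\left\|e^{t\mathcal A_z}F-e^{t\mu_z}\Big(\int l_zF\Big)r_z\right\|_{L^2}\le Ce^{-t}\|F\|_{L^2}.\tag{3.1}$$
The eigenvalue $\mu_z$ and the left and right eigenfunctions $l_z,r_z\in L^2$ are analytic in $z$, with $\mu_0=0$ and $l_0=r_0=1$.

**Lemma 3.1.** *For every $N\in\mathbf N$ there is a real trigonometric polynomial $\chi_0$ such that, for $z,z'$ near $0$,*
$$\int\chi_0=0,\qquad\int w\chi_0'=1,\qquad\left|\int\chi_0\,l_z\,r_{z'}\right|\le C(|z|+|z'|)^N.$$

*Proof.* Put $q_z=\mu_z+\frac12(z_1^2+z_2^2)+z_1z_3w$. In the sense of distributions,
$$\tfrac12r_z''=q_zr_z-\mathrm i(z_1+z_3w)r_z',\qquad\tfrac12l_z''=q_zl_z+\mathrm i\big((z_1+z_3w)l_z\big)'.$$
All coefficients on the right vanish at $z=0$. By induction on the order, every Taylor coefficient of $r_z$ and $l_z$ at $z=0$ belongs to $C^{j_0}$.

Let $\mathcal V$ be the span of the real and imaginary parts of the Taylor coefficients of $l_zr_{z'}$ of order less than $N$. This is a finite-dimensional subspace of $C^{j_0}$ containing $1$. Since $w'\notin C^{j_0}$, we have $w'\notin\mathcal V$. Trigonometric polynomials are dense in $L^2$, so one of them is orthogonal to $\mathcal V$ but not to $w'$. Normalize it. ∎

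Choose also a polynomial $\mathsf q$ on $[-1,1]$ such that $|\mathsf q|\le1$, $\int\xi\,\mathsf q(\xi)\,\mathrm d\xi>0$, and $\int\xi^j\mathsf q(\xi)\,\mathrm d\xi=0$ for $0\le j\le N$, $j\ne1$. Let $\nu_\pm$ have densities $(1\pm\mathsf q)/2$. Their means are $\pm\bar\xi$ with $\bar\xi>0$, and their other moments up to order $N$ agree.

### 3.3. Construction

Fix $\iota>0$ and set
$$\bar h=hn^{-4/(d-4)},\qquad\lambda=\bar h^{\iota},\qquad\ell=\lambda^4\sqrt{\bar h},\qquad\sqrt\tau=\lambda\ell,\qquad\epsilon=\lambda\sqrt\tau .$$
Both $n$ and $1/\tau$ are bounded by fixed powers of $1/\lambda$. We can therefore fix $N\ge2$, depending only on $d$ and $\iota$, such that
$$n\tau^{-2}\lambda^N\le\lambda.\tag{3.2}$$
Take the corresponding $\chi_0$ and $\nu_\pm$. From now on $\bar h$ is sufficiently small.

Let $\Pi_0$ have density $\pi_0(x)\propto\exp(-\sum_jE(x_j))$, where $E$ is smooth, vanishes on $[-5,5]$, and equals $t^2$ for $|t|\ge6$. Put $b_0=\frac12\nabla\log\pi_0$.

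In each dimension, let $\varphi$ and $\psi$ be smooth $[0,1]$-valued cutoffs. We require that $\varphi=1$ on $B(0,3)$, that $\varphi$ is supported in $B(0,4)$, and that $\psi\not\equiv0$ is supported in $B(0,1)$. Fix $\varrho\in(0,1]$. The *cells* are the points $k\in10\ell\,\mathbf Z^{d-2}\cap B(0,\varrho)$, omitting any within distance $\ell$ of the $v$-component of $x_0$. Given $\vartheta_k\in\mathbf T$ and $\xi_k\in[-1,1]$, define
$$G(v,y)=\lambda\epsilon^{1+\alpha}\varphi(y)\sum_k\varphi\Big(\frac{v-k}\ell\Big)G_0\Big(\frac{y_1}\epsilon+\vartheta_k\Big),$$
$$\chi(v,y)=\lambda^2\epsilon^{2+\beta}\psi\Big(\frac y\varrho\Big)\sum_k\xi_k\,\psi\Big(\frac{v-k}\ell\Big)\chi_0\Big(\frac{y_1}\epsilon+\vartheta_k\Big).$$

Let $\tilde X=(V,Y)$ start at $x_0$ and have generator
$$\tilde{\mathcal L}=\tfrac12\Delta+\langle b_0,\nabla\rangle+(\partial_1G)\,\partial_1\partial_2-(\partial_2G)\,\partial_1^2 .$$
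Denote its diffusion matrix by $\tilde A$. The process $V$ is autonomous, its law does not involve $G$, and its noise is independent of the noise driving $Y$.

The law $\Pi_0$ is invariant for $\tilde X$. Indeed, $\pi_0$ is constant on the support of $G$ and $\partial_1\partial_2\partial_1G=\partial_1^2\partial_2G$, so $\tilde{\mathcal L}^*\pi_0=0$. This suffices because the martingale problem is well posed (Echeverría, 1982).

The map $\Psi(x)=x+\chi(x)e$ is a diffeomorphism fixing $x_0$. Put $X=\Psi(\tilde X)$. By Itô's formula, $X$ is a diffusion whose coefficients and invariant law satisfy
$$A\circ\Psi=(\nabla\Psi)\tilde A(\nabla\Psi)^\top,\qquad b\circ\Psi=b_0+(\tilde{\mathcal L}\chi)e,\qquad\Pi=\Pi_0\circ\Psi^{-1}.\tag{3.3}$$

Each derivative of $G$ or $\chi$ costs at most a factor $C/\epsilon$, and $b_0\circ\Psi=b_0$. Since $\alpha\le\beta+1$, the chain rule gives
$$\|\nabla^j(A-I)\|_\infty\le C\lambda\epsilon^{\alpha-j},\qquad\|\nabla^j(b-b_0)\|_\infty\le C\lambda\epsilon^{\beta-j}\qquad(j\le j_0).$$
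By interpolation, these compactly supported perturbations are $O(\lambda)$ in the $\alpha$- and $\beta$-Hölder norms. Hence $(A,b)\in S$ once $\kappa$ exceeds a constant determined by $(I,b_0)$.

### 3.4. A single visit to a cell

An *episode* consists of an interval $[t_-,t_+]$ of length between $2\tau$ and $2\lambda$, and a continuous function $f:[t_-,t_+]\to[0,1]$ that vanishes within distance $\tau$ of both endpoints. In the next lemma, $Y$ starts from a fixed point of $\mathbf R^2$ at time $t_-$ and has generator
$$\tfrac12\Delta+\lambda\epsilon^\alpha f(t)\,w(y_1/\epsilon+\vartheta)\,\partial_1\partial_2.\tag{3.4}$$
Its *phase* is $U_t=Y_{1,t}/\epsilon+\vartheta\in\mathbf T$.

**Lemma 3.2.** *The following bounds are uniform over episodes and starting points.*

*(i) The laws of $Y_{t_+}$ for any two values of $\vartheta$ differ by at most $C\tau^{-1}\lambda^N$ in total variation.*

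*(ii) Suppose that $f=1$ on $[t_0-\tau,t_0+\tau]$. Let $\vartheta$ be uniform on $\mathbf T$, let $\xi$ be independent of $(\vartheta,Y)$, and let $|\sigma|\le\epsilon$. Put*
$$Y'=Y_{t_0}+\sigma\xi\chi_0(U_{t_0})\psi(Y_{t_0}/\varrho)e.$$
*The laws of $(Y',Y_{t_+})$ for $\xi\sim\nu_+$ and $\xi\sim\nu_-$ differ by at most $C\tau^{-2}\lambda^N$ in total variation.*

*Proof.* All the points concerned lie within distance $2$ of $Y_{t_-}$, except with probability $Ce^{-c/\lambda}$. It is therefore enough to bound the differences of the densities in supremum norm.

The phase is a Brownian motion on $\mathbf T$ with speed $\epsilon^{-2}$. The future increments of $Y$ depend on the past only through the current phase. If $f$ is constant on $[t,t+\tau]$, then for $\zeta\in\mathbf R^2$,
$$\mathbf E\big[e^{\mathrm i\langle\zeta,Y_{t+\tau}-Y_t\rangle}F(U_{t+\tau})\,\big|\,U_t=u\big]=\big(e^{\lambda^{-2}\mathcal A_z}F\big)(u),\qquad z=\epsilon(\zeta_1,\zeta_2,f\lambda\epsilon^\alpha\zeta_2).\tag{3.5}$$
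To see this, apply (3.4) to $e^{\mathrm i\langle\zeta,y\rangle}F(y_1/\epsilon+\vartheta)$ and use $\tau/\epsilon^2=\lambda^{-2}$.

(i) The last piece of length $\tau$ contributes an independent Gaussian increment. Thus, given $U_{t_-}=u$, the characteristic function of $Y_{t_+}-Y_{t_-}$ is
$$e^{-\tau|\zeta|^2/2}\big(e^{\lambda^{-2}\mathcal A_{(\epsilon\zeta,0)}}F_\zeta\big)(u),\qquad|F_\zeta|\le1,$$
where $F_\zeta$ does not depend on $\vartheta$.

This operator multiplies the $j$th Fourier coefficient by a factor of modulus at most $\exp(-(2\pi j+\epsilon\zeta_1)^2/(2\lambda^2))$. If $\epsilon|\zeta|\le1$, the modes $j\ne0$ therefore contribute $O(e^{-\lambda^{-2}})$. For all $\zeta$, the two characteristic functions consequently differ by at most
$$Ce^{-\tau|\zeta|^2/2}\big((\epsilon|\zeta|)^N+\lambda^N\big).$$
Since $\epsilon/\sqrt\tau=\lambda$, Fourier inversion proves (i).

(ii) **(Step 1)** Let $T_\zeta$ be the operator in (3.5) for $f=1$. It is a contraction on $L^2(\mathbf T)$, so the eigenvalue in (3.1) has non-positive real part.

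The phase is now uniform at every time. Moreover, $U_{t_-+\tau}$ is independent of the Gaussian increment over the first piece. Given $U_{t_0}=u$, the increments $Y_{t_0}-Y_{t_-}$ and $Y_{t_+}-Y_{t_0}$ are thus independent, with characteristic functions
$$e^{-\tau|\zeta|^2/2}\,(T_\zeta^\top F^-_\zeta)(u),\qquad e^{-\tau|\zeta'|^2/2}\,(T_{\zeta'}F^+_{\zeta'})(u).\tag{3.6}$$
Here $F^-_\zeta$ is the characteristic function of $Y_{t_0-\tau}-Y_{t_-+\tau}$ given $U_{t_0-\tau}$, and $F^+_{\zeta'}$ is that of $Y_{t_+-\tau}-Y_{t_0+\tau}$ given $U_{t_0+\tau}$. These two functions and the second factors in (3.6) are bounded by $1$.

Consequently, the conditional density $p(u;y,y_+)$ of $(Y_{t_0},Y_{t_+})$ satisfies
$$\|\partial_2^jp\|_\infty\le C_j\tau^{-2-j/2}.\tag{3.7}$$

If $\epsilon|\zeta|$ and $\epsilon|\zeta'|$ are small, (3.1) shows that the second factors in (3.6) are bounded multiples of $l_z$ and $r_{z'}$, up to $O(e^{-\lambda^{-2}})$ in $L^2$. Lemma 3.1 then gives
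$$\left|\int\chi_0\,(T_\zeta^\top F^-_\zeta)(T_{\zeta'}F^+_{\zeta'})\,\mathrm du\right|\le C\big((\epsilon|\zeta|+\epsilon|\zeta'|)^N+\lambda^N\big).$$
For the remaining $\zeta,\zeta'$ this bound is trivial. By Fourier inversion, $\bar p=\int\chi_0(u)p(u;\cdot)\,\mathrm du$ satisfies
$$\|\bar p\|_\infty+\sqrt\tau\,\|\partial_2\bar p\|_\infty\le C\tau^{-2}\lambda^N.\tag{3.8}$$

**(Step 2)** Given $u$ and $\xi$, the point $Y'$ is the image of $Y_{t_0}$ under $y\mapsto y+q\psi(y/\varrho)e$, where $q=\sigma\xi\chi_0(u)$. Expand the resulting density in $q$ up to order $N-1$. By (3.7), the remainder is at most $C\tau^{-2}(|q|/\sqrt\tau)^N\le C\tau^{-2}\lambda^N$.

Now average over $u$ and $\xi$. The terms of order $j\ne1$ agree under $\nu_+$ and $\nu_-$. The first-order terms are $\mp\sigma\bar\xi\,\partial_2(\psi(y/\varrho)\bar p)$, which are $O(\tau^{-2}\lambda^N)$ by (3.8). ∎

### 3.5. The whole sample

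Let $\mathbf P_\pm$ be the law of $(X_{ih})_{i\le n}$ when all $\vartheta_k$ and $\xi_k$ are independent, with $\vartheta_k$ uniform and $\xi_k\sim\nu_\pm$.

**Theorem 3.3.** $\|\mathbf P_+-\mathbf P_-\|_{\rm TV}\le C\lambda^{1/2}$.

*Proof.* **(Step 1)** Consider times in $[0,(n+1)h]$, and let $\mathcal E$ be the event that

- (a) $|V_t-V_{t'}|\le\ell$ whenever $|t-t'|\le\tau$;
- (b) $|V_t-V_{ih}|>5\ell$ whenever $1\le i\le n$ and $|t-ih|\ge\lambda h/2$.

By (P1), (P4) with $q=N$, and (3.2), condition (a) fails with probability at most $Cn\tau^{-1}\lambda^N\le C\lambda$.

Suppose that (a) holds and (b) fails. Then $|V_t-V_{ih}|\le6\ell$ for some $i$ and some $t\in\tau\mathbf N_0$ with $|t-ih|\ge\lambda h/4$. At such lags, (P3) and the semigroup property bound the transition density of $V$ by $C(\lambda h)^{-(d-2)/2}$. This case therefore has probability at most
$$Cn\,\frac{nh}\tau\Big(\frac{\ell^2}{\lambda h}\Big)^{(d-2)/2}=C\lambda^{7(d-2)/2-10}\,n^2\Big(\frac{\bar h}h\Big)^{(d-4)/2}\le C\lambda^{1/2}.$$
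Since $V$ is independent of the parameters, we may condition on a path $V\in\mathcal E$.

**(Step 2)** Say that $i\in\{1,\dots,n\}$ *marks* $k$ if $|V_{ih}-k|\le\ell$. If $i$ marks no cell, then $X_{ih}=\tilde X_{ih}$. If $i$ marks $k$, then by (b) the set
$$\mathcal T_k=\{t:|V_t-k|\le4\ell\}$$
lies within distance $\lambda h/2$ of $ih$. In particular, no cell is marked twice.

Condition also on the parameters of the unmarked cells. Their phases have the same law under both priors, and their amplitudes do not affect the sample. Reveal $Y$ at the endpoints of the disjoint windows $[ih-\lambda h,ih+\lambda h]$, which can only increase the total variation distance.

Each remaining pair $(\vartheta_k,\xi_k)$ acts in exactly one window. The augmented data thus form a Markov chain, whose kernels under the two priors differ only in marked windows. By (3.2), it suffices to prove the following: for every starting point of a marked window, the two laws of $(X_{ih},Y_{ih+\lambda h})$ differ by at most $C\tau^{-2}\lambda^N$.

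**(Step 3)** Let $i$ mark $k$. Suppose first that $|Y_{ih-\lambda h}|>2$. Then $|Y_{ih}|>1$ except with probability $Ce^{-c/\lambda}$. In that case $X_{ih}=\tilde X_{ih}$, and the law of $\tilde X$ does not involve $\xi_k$.

Suppose next that $|Y_{ih-\lambda h}|\le2$. Then $Y$ stays in $B(0,3)$ throughout the window, except with probability $Ce^{-c/\lambda}$. At this cost we may drop the drift of $Y$ and replace $\varphi(y)$ by $1$.

Consider the connected components of $\{t:\operatorname{dist}(t,\mathcal T_k)\le\tau\}$. There are at most $1/\tau$ of them, and they lie in the window. On each of them $|V_t-k|\le5\ell$ by (a), so no other cell is active. Each is therefore an episode with generator (3.4), where $f(t)=\varphi((V_t-k)/\ell)$ and $\vartheta=\vartheta_k$. Outside these episodes, $\vartheta_k$ plays no role.

By Lemma 3.2(i), we may replace $\vartheta_k$ by $0$ in every episode that does not contain $ih$, at a total cost $C\tau^{-2}\lambda^N$. After this replacement, $\vartheta_k$ is uniform and independent of the starting point of the remaining episode. In that episode $f=1$ on $[ih-\tau,ih+\tau]$ by (a). Lemma 3.2(ii), with $\sigma=\lambda^2\epsilon^{2+\beta}\psi((V_{ih}-k)/\ell)$, finishes the proof. ∎

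## 4. Estimation of the quasi-optimal parameter

### 4.1. Statistical modelling

We treat the two coefficients together.

- **(D)** For the drift, put $g=b$ and $D(x,y)=y-x$, and assume $\beta-2\le\alpha\le\beta+1$.
- **(V)** For the diffusion, put $g=A$ and $D(x,y)=(y-x)(y-x)^\top$, and assume $\beta\le\alpha\le\beta+1$.

The model for $g$ is $\Phi(x)\theta=\sum_{j=1}^p\theta^{(j)}\phi_j(x)$. The functions $\phi_j\in\mathcal G^\infty$ are linearly independent. They are vector fields in case (D) and symmetric matrix fields in case (V). The minimizer of $\int|\Phi\theta-g|^2\,\mathrm d\Pi$ is
$$\theta^\star=H^{-1}J,\qquad H=\int\Phi^\top\Phi\,\mathrm d\Pi,\qquad J=\int\Phi^\top g\,\mathrm d\Pi .$$

The bounds on $\pi$ in Section 2.1 give $c_HI\le H\le CI$ on $S$ for some $c_H>0$. Thus the excess loss is comparable to $|\theta-\theta^\star|^2$, and some closed ball $\Theta$ contains $\theta^\star$ for all of $S$. Define
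$$\mathcal R_{n,h}=\inf_{\hat\theta}\sup_{(A,b)\in S}\mathbf E|\hat\theta-\theta^\star|^2,$$
where the infimum runs over all estimators based on $(X_{ih})_{i\le n}$.

### 4.2. Online gradient descent with extrapolated increments

Take $m$ as in Proposition 2.2. The choice $m=2$ works for all $\alpha,\beta\le1$. We use the higher-order differences of Stanton (1997) and Fan and Zhang (2003),
$$R_i=\sum_{j=1}^m(-1)^{j-1}\binom mj\frac{D(X_{ih},X_{(i+j)h})}{jh}.$$
Let $M=\lceil1/h\rceil$, and let $\mathcal I_k$ consist of the $M$ consecutive integers starting at $(k-1)(M+m)$. For $\theta_1\in\Theta$ and a fixed $\eta\ge2/c_H$, set
$$\theta_{k+1}=\operatorname{Proj}_\Theta\Big(\theta_k-\frac\eta k\mathsf K_k(\theta_k)\Big),\qquad\mathsf K_k(\theta)=\frac1M\sum_{i\in\mathcal I_k}\Phi(X_{ih})^\top\big(\Phi(X_{ih})\theta-R_i\big).$$
The estimator is $\theta_{K+1}$ with $K=\lfloor n/(M+m)\rfloor$. For fixed $d$ and $m$, it needs $O(p)$ memory and $O(p)$ operations per observation.

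### 4.3. Main results

**Theorem 4.1.** *In cases (D) and (V), for every $d\ge1$,*
$$\sup_{(A,b)\in S}\mathbf E|\theta_{K+1}-\theta^\star|^2\le C\Big(\frac1{nh}+h^{1+\alpha+\beta}\Big).$$

*Proof.* **(Step 1)** Expanding $D$ gives finite sums
$$\Phi(x)^\top D(x,y)=\sum_l\Gamma_l(x)\big(f_l(y)-f_l(x)\big),\qquad\Phi^\top g=\sum_l\Gamma_l\,\mathcal Lf_l .$$
Here $\Gamma_l\in\mathcal G^\infty$. The $f_l$ are monomials, of degree one in case (D) and at most two in case (V). In both cases $\mathcal Lf_l\in\mathcal G^\beta$. Dynkin's formula gives
$$\sum_{j=1}^m(-1)^{j-1}\binom mj\frac{P_{jh}f_l-f_l}{jh}=\mathcal Lf_l-\frac1h\int_0^h(I-P_t)^m\mathcal Lf_l\,\mathrm dt.$$
By Proposition 2.2, the mean gradient under the stationary law is therefore
$$\mathbf E_\Pi\mathsf K_1(\theta)=H(\theta-\theta^\star)+O(h^{s/2}).\tag{4.1}$$

Put $T=(M+m)h\in[1,m+2]$. The part of $\mathsf K_1$ involving the $R_i$ is a finite linear combination of integrals $(Mh)^{-1}\int_0^T\Sigma_t\,\mathrm df_l(X_t)$. Each $\Sigma_t$ is a sum of at most $m$ past values $\Gamma_l(X_{ih})$. As $Mh\ge1$, Itô's isometry and (P1) give
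$$\mathbf E_x\sup_{\theta\in\Theta}|\mathsf K_1(\theta)|^2\le Ce^{C|x|}.\tag{4.2}$$

**(Step 2)** We use the Poisson equation method (Benveniste et al., 1990). Let
$$F(x,\theta)=\langle\theta-\theta^\star,\mathbf E_x\mathsf K_1(\theta)-\mathbf E_\Pi\mathsf K_1(\theta)\rangle,\qquad\hat F=\sum_{j\ge0}P_{jT}F.$$
By (P1), (P2) and (4.2), $\hat F$ is a quadratic polynomial in $\theta$ with coefficients in $\mathcal G^0$. Hence $u_k=\mathbf E\hat F(X_{(k-1)T},\theta_k)$ is bounded. Since $F=\hat F-P_T\hat F$ and $\mathbf E|\theta_{k+1}-\theta_k|^2\le C/k^2$,
$$\mathbf EF(X_{(k-1)T},\theta_k)=u_k-u_{k+1}+O(1/k).$$

Put $\delta_k=\mathbf E|\theta_k-\theta^\star|^2$. The projection is non-expansive, so (4.1), (4.2) and Young's inequality give
$$\delta_{k+1}\le\Big(1-\frac2k\Big)\delta_k+\frac{Ch^s}k+\frac C{k^2}+\frac{2\eta}k(u_{k+1}-u_k).$$
Multiply by $k(k-1)$ and sum over $2\le k\le K$. Summation by parts bounds the last terms by $CK$, so
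$$K(K-1)\delta_{K+1}\le C(K^2h^s+K).$$
This is the claim for $K\ge2$. For $K\le1$, both $nh$ and $\Theta$ are bounded. ∎

The lower bound needs one assumption on the model.

- **(N)** In case (D), $\nabla\phi_j+\nabla\phi_j^\top\not\equiv0$ for some $j$. Nothing is required in case (V).

**Theorem 4.2.** *Assume (N) and $d\ge5$. There is $\kappa_0$ such that, for every $\kappa\ge\kappa_0$ and $\delta>0$, there is $c>0$ with*
$$\mathcal R_{n,h}\ge c\left(\frac1{nh}+\big(hn^{-4/(d-4)}\big)^{1+\alpha+\beta+\delta}\right)\qquad\text{whenever }h\le1\le nh .$$

*Proof.* For $\phi=\phi_j$ and a unit vector $e$, put
$$\omega=-\partial_e\langle\phi,e\rangle\ \text{ in case (D)},\qquad\omega=2\langle\phi e,e\rangle\ \text{ in case (V)}.$$
By (N), we can choose $j$ and $e$ with $\omega\not\equiv0$. After a rigid change of coordinates and possibly a change of sign of $\phi$, we may assume that $e$ is the vector of Section 3 and that $\omega\ge c$ on $B(0,3\varrho)$. The change of coordinates affects only $\kappa_0$.

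**(Step 1)** We first obtain the term $1/(nh)$. Take
$$A=I+\zeta ee^\top,\qquad\pi_t=(1+tf)\pi_0,\qquad b^{(t)}=\frac{\operatorname{div}(A\pi_t)}{2\pi_t},$$
where $\zeta\in C_c^\infty(B(0,\varrho))$ is small, $f\in C_c^\infty$, and $\int f\,\mathrm d\Pi_0=0$. For small $t$, the pair $(A,b^{(t)})$ lies in $S$ and has invariant density $\pi_t$.

In both cases, $J^{(j)}=\int(\omega_0+\frac12\omega\zeta)\pi_t$ for a fixed function $\omega_0$. In case (D) this follows by integration by parts. Since $\omega\zeta$ ranges over an infinite-dimensional set, we can choose $\zeta$ so that $\omega_0+\frac12\omega\zeta$ lies outside the span of the functions $\langle\phi,\phi_i\rangle$.

The function $\omega_0+\frac12\omega\zeta-\langle\phi,\Phi\theta^\star|_{t=0}\rangle$ is then non-zero and has $\Pi_0$-mean zero. Choose $f$ not orthogonal to it. Differentiating $H\theta^\star=J$ shows that $\partial_t\theta^\star\ne0$ at $t=0$.

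By Girsanov's theorem, the Kullback–Leibler divergence between the path laws for $t$ and $0$ on $[0,nh]$ is at most $Ct^2nh$. The two-point bound (Tsybakov, 2009, Theorem 2.2), with $t=c/\sqrt{nh}$, gives $\mathcal R_{n,h}\ge c/(nh)$.

If $\bar h$ is bounded below, then $n$ is bounded and this already proves the theorem. It remains to treat $\bar h\to0$.

**(Step 2)** Take the diffusions of Section 3.3, and put $\Lambda=\lambda^3\epsilon^s$. Let $H_0,J_0$ correspond to $(I,b_0)$. We show that, uniformly in the phases and amplitudes,
$$H=H_0+o(\Lambda),\qquad J^{(j)}=J_0^{(j)}+\int\omega\,\partial_1G\,\partial_1\chi\,\mathrm d\Pi_0+o(\Lambda).\tag{4.3}$$
Insert (3.3) and expand $\Phi\circ\Psi$ by Taylor's formula. There are three kinds of terms.

*Terms linear in $G$ or in $\chi$.* These are integrals against fixed smooth functions. As $G_0$ and $\chi_0$ have mean zero, repeated integration by parts in $y_1$ makes them smaller than any power of $\epsilon$.

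*Terms at least quadratic in $\chi$.* These are bounded by
$$C\big(\|\chi\|_\infty^2+\|\nabla\chi\|_\infty^2+\|\chi\|_\infty\|\nabla^2\chi\|_\infty\big)\le C\lambda^4\epsilon^{2+2\beta}\le C\lambda\Lambda .$$
Together with the first kind, this proves the claim for $H$.

*Terms bilinear in $(G,\chi)$.* On the support of $\chi$ we have $b_0=0$ and $\partial_2G=0$. In case (D), the only such term is
$$\int\langle\phi,e\rangle\,\partial_1G\,\partial_1\partial_2\chi\,\mathrm d\Pi_0=\int\omega\,\partial_1G\,\partial_1\chi\,\mathrm d\Pi_0 .$$
In case (V), they add up to
$$\int\Big(2\langle\phi e,(\tilde A-I)\nabla\chi\rangle+\chi\operatorname{tr}\big((\partial_2\phi)(\tilde A-I)\big)\Big)\mathrm d\Pi_0=\int\omega\,\partial_1G\,\partial_1\chi\,\mathrm d\Pi_0+O(\epsilon\Lambda).$$
This proves (4.3).

**(Step 3)** Let $\mathsf T(\theta)$ be the $j$th component of $H_0\theta-J_0$. Since $\int w\chi_0'=1$, equation (4.3) gives
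$$\mathsf T(\theta^\star)=\Lambda\Big(\sum_k\xi_k\omega_k+o(1)\Big),\qquad\omega_k=\int\omega\,\psi\Big(\frac y\varrho\Big)\psi\Big(\frac{v-k}\ell\Big)\mathrm d\Pi_0 .$$
Each $\omega_k$ is positive and of order $\ell^{d-2}$, and $\sum_k\omega_k$ is of order one. By Chebyshev's inequality, $\pm\mathsf T(\theta^\star)\ge c\Lambda$ with probability $1-o(1)$ under the prior built from $\nu_\pm$.

Let $\hat\theta$ be any estimator. By Theorem 3.3, under one of the two priors $\mathsf T(\hat\theta)$ fails to have the corresponding sign with probability at least $1/2-o(1)$. Hence
$$\mathcal R_{n,h}\ge c\Lambda^2=c\lambda^{6+12s}\bar h^{s}.$$
Take $\iota=\delta/(6+12s)$. ∎

**Corollary 4.3.** *Fix $\alpha,\beta$ as in (D) or (V). In each dimension take a model satisfying (N) and a sufficiently large $\kappa$.*

*(i) A bound $\mathcal R_{n,h}\le C_d((nh)^{-1}+h^\sigma)$ holds in every dimension if and only if $\sigma\le1+\alpha+\beta$.*

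*(ii) Let $q>1$. The conditions $nh_n\to\infty$ and $nh_n^q\to0$ imply $\mathcal R_{n,h_n}=O(1/(nh_n))$ in every dimension if and only if $q\le2+\alpha+\beta$.*

*(iii) Let $d\ge5$ and $h_n\asymp n^{-r}$ with $r\ge0$. If $(1+s)r+4s/(d-4)<1$, then $nh_n\mathcal R_{n,h_n}\to\infty$.*

*Proof.* Sufficiency in (i) and (ii) follows from Theorem 4.1. Part (iii) follows from Theorem 4.2 with small $\delta$. For necessity in (ii), take $1/q<r<1/(1+s)$ and apply (iii) with large $d$. For necessity in (i), take $n=\lceil h^{-1-\sigma}\rceil$ and let $h\to0$. Theorem 4.2 then forces $\sigma\le(s+\delta)(1+4(1+\sigma)/(d-4))$ for all $d\ge5$ and $\delta>0$. ∎

The case $r=0$ of (iii) shows that, at a fixed sampling step, the risk $1/n$ is unattainable once $d>4+4s$.

## 5. Discussion

Three questions remain open.

**Fixed dimension.** When $nh^{1+s}=O(1)$, our bounds match up to constants. Beyond that point their exponents match only as $d\to\infty$, and we do not determine the exact rate for a given $d$. Some dependence on $d$ is unavoidable. For $d=1$ the semigroup is self-adjoint in $L^2(\Pi)$. For the drift model $\Phi(x)=x$ and large $m$, (2.3) can then be applied on both sides, which improves $h^s$ to $h^{2+2\beta}$.

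**Other exponents.** Outside the ranges in (D) and (V), Theorem 4.1 applies after lowering $\alpha$ or $\beta$. It gives $h^{2+2\beta}$ for the drift when $a$ is smooth or constant, and $h^{1+2\alpha}$ for the diffusion when $\alpha<\beta$. We do not prove that these two exponents are sharp.

**Other models.** We assume that the model is smooth in the state and that the loss is unpenalized. Nakakita (2022) also allows rough models and convex penalties. The upper bound uses our stronger assumptions.

## 6. Conclusion

A discrete sample can miss oscillations of the coefficients below the scale $\sqrt h$, and these oscillations move the quasi-optimal parameter. The resulting loss has the exact dimension-free exponent $1+\alpha+\beta$, and the corresponding sampling condition is $nh^{2+\alpha+\beta}\to0$. An online gradient descent attains this exponent, and no batch estimator improves it in all dimensions.

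## References

- Bensoussan, A., Lions, J.-L. and Papanicolaou, G. (1978). *Asymptotic Analysis for Periodic Structures*. North-Holland.
- Benveniste, A., Métivier, M. and Priouret, P. (1990). *Adaptive Algorithms and Stochastic Approximations*. Springer.
- Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* 50.
- Bogachev, V. I., Krylov, N. V., Röckner, M. and Shaposhnikov, S. V. (2015). *Fokker–Planck–Kolmogorov Equations*. AMS.
- Echeverría, P. (1982). A criterion for invariant measures of Markov processes. *Z. Wahrsch. Verw. Gebiete* 61.
- Fan, J. and Zhang, C. (2003). A reexamination of diffusion estimators with applications to financial model validation. *J. Amer. Statist. Assoc.* 98.
- Florens-Zmirou, D. (1989). Approximate discrete-time schemes for statistics of diffusion processes. *Statistics* 20.
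- Gobet, E. (2002). LAN property for ergodic diffusions with discrete observations. *Ann. Inst. H. Poincaré Probab. Statist.* 38.
- Gobet, E., Hoffmann, M. and Reiß, M. (2004). Nonparametric estimation of scalar diffusions based on low frequency data. *Ann. Statist.* 32.
- Kato, T. (1980). *Perturbation Theory for Linear Operators*. Springer.
- Kessler, M. (1997). Estimation of an ergodic diffusion from discrete observations. *Scand. J. Statist.* 24.
- Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.
- Menozzi, S., Pesce, A. and Zhang, X. (2021). Density and gradient estimates for non degenerate Brownian SDEs with unbounded measurable drift. *J. Differential Equations* 272.
- Nakakita, S. (2022). Parametric estimation of stochastic differential equations via online gradient descent. arXiv:2210.08800.
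- Nguyen, D. (2026). Exact and approximate maximum likelihood estimation for multivariate diffusions under high-frequency sampling. arXiv:2611.22675.
- Nickl, R. (2024). Consistent inference for diffusions from low frequency measurements. *Ann. Statist.* 52.
- Pavliotis, G. A. and Stuart, A. M. (2007). Parameter estimation for multiscale diffusions. *J. Stat. Phys.* 127.
- Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3.
- Stanton, R. (1997). A nonparametric model of term structure dynamics and the market price of interest rate risk. *J. Finance* 52.
- Stroock, D. W. and Varadhan, S. R. S. (1979). *Multidimensional Diffusion Processes*. Springer.
- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
- Uchida, M. and Yoshida, N. (2011). Estimation for misspecified ergodic diffusion processes from discrete observations. *ESAIM Probab. Stat.* 15.
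- Yoshida, N. (1992). Estimation for diffusion processes from discrete observation. *J. Multivariate Anal.* 41.
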